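# Non-convex Distributionally Robust Optimization without Lipschitz Losses: Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust optimization (DRO) with smooth non-convex losses is known to be about as cheap as ordinary training, provided that every loss is Lipschitz. We determine its complexity without this assumption. For smooth losses whose values and gradients have bounded variance, $O(\epsilon^{-6})$ samples suffice to find an $\epsilon$-stationary point, for every divergence with a smooth conjugate. For the $\chi^2$-divergence, every randomized algorithm needs $\Omega(\epsilon^{-6})$ samples. Robustness therefore squares the $\epsilon^{-3}$ rate of ordinary training. We also find the optimal $\chi^2$ exponent when the gradient noise has $k\ge2$ moments: it is $2+8/k$ for $k\le4$ and $3+2/(k-2)$ for $k\ge4$. For non-negative smooth losses no noise assumption is needed, and the optimal exponent is $4$. None of these bounds has a logarithmic gap.

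## 1 Introduction

A model trained on a distribution $P$ is often used on a different one. Penalized DRO guards against this by minimizing

$$
\Psi(x)=\sup_{Q\ll P}\Big\{\mathbb E_{\xi\sim Q}\,\ell(x,\xi)-\lambda\,\mathbb E_P\,\psi\Big(\frac{dQ}{dP}\Big)\Big\},\qquad x\in\mathbb R^d. \tag{1}
$$

Jin et al. [7] gave the first non-asymptotic guarantee for (1) with general smooth non-convex losses. They showed that $O(\epsilon^{-4})$ stochastic gradients suffice to reach $\|\nabla\Psi(x)\|\le\epsilon$. Variance reduction later improved this to $O(\epsilon^{-3})$ [4, 17]. These are also the rates for minimizing the expected loss, which suggests that robustness costs only a constant factor.

All of these results assume that every $\ell(\cdot,\xi)$ is Lipschitz with a common constant. The theory of ordinary training needs no such assumption, and the squared loss violates it. So does the motivating example of [7, Example 3.1], a smooth loss whose values and gradients have bounded variance. To our knowledge, it was not known whether those three properties allow any dimension-free guarantee for (1).

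We show that they do, and we find the optimal rate.

**Contributions.**

- For smooth losses with bounded variance of values and gradients, the sample complexity is $\Theta(\epsilon^{-6})$ (Theorem 3.4). The upper bound covers all divergences with a smooth conjugate, and $\chi^2$ attains it. For a moderate initial gap, the bounds match in every parameter.
- For $\chi^2$, we determine the exponent for each number $k\ge2$ of moments of the gradient noise (Theorem 3.5). The $\epsilon^{-4}$ rate of [7] is attainable exactly when $k\ge4$.
- For $\chi^2$ and non-negative losses, the $\epsilon^{-4}$ rate holds with neither the Lipschitz assumption nor the variance assumption of [7], and it is then optimal (Theorem 3.6).
- Mean-square smoothness, which suffices for the $\epsilon^{-3}$ rate in ordinary training, gives no finite bound for DRO (Proposition 3.1).

| Assumptions besides smoothness of each loss | Samples for $\chi^2$-DRO | Source |
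|---|---|---|
| Lipschitz loss, bounded loss variance | $O(\epsilon^{-4})$, then $O(\epsilon^{-3})$ | [7], then [4, 17] |
| Bounded loss variance and gradient variance | $\Theta(\epsilon^{-6})$ | Theorem 3.4 |
| Bounded loss variance, $k\in[2,4]$ gradient moments | $\Theta(\epsilon^{-2-8/k})$ | Theorem 3.5 |
| Bounded loss variance, $k\ge4$ gradient moments | $\Theta(\epsilon^{-3-2/(k-2)})$ | Theorem 3.5 |
| Non-negative loss | $\Theta(\epsilon^{-4})$ | Theorem 3.6 |

### 1.1 Related work

**DRO with $\psi$-divergences.** Levy et al. [9] study convex bounded Lipschitz losses. For non-convex Lipschitz losses, the penalized problem is treated in [4, 7, 17] and the constrained problem in [16]. Rare events with large losses are the usual source of lower bounds in DRO [5, 9], and we use them too.

**Heavy-tailed noise.** Our algorithm combines the recursive estimator of SARAH and SPIDER [6, 11] with clipping. Analyses such as [10, 15] require a bound on some moment of the stochastic gradient of order greater than one. In our main setting the DRO gradient has no such bound. We control the clipping bias through directional moments, as is done in mean estimation [3], and obtain those moments by adapting Landau's interpolation inequality [8].

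**Lower bounds for stationary points.** We use the random rotations, soft projections and chain arguments of [1, 2]. The chain in Appendix C.3 resembles that of [12] in separating a drift term from a frontier term. The $\epsilon^{-6}$ lower bounds of [12, 14] concern general nonconvex-concave games and zero-respecting algorithms. They do not apply to $\chi^2$-DRO, which is strongly concave in $Q$. The main new construction here is in Appendix C.2.

## 2 Preliminaries

### 2.1 Notations and assumptions

Write $f(x)=\mathbb E\,\ell(x,\xi)$ and $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$. Expectations over $\xi$ are under $P$. The initial point is $x=0$.

**Assumption 2.1.** The function $\psi$ is closed, convex and non-negative, equals $+\infty$ on $(-\infty,0)$, and is finite near $1$ with $\psi(1)=0$. Its conjugate $\psi^*$ is $M$-smooth. We put $\mu=M/\lambda$.

This is the divergence class of [7]. Finiteness near $1$ only excludes the case where $Q=P$ is forced. By $\chi^2$ we mean $\psi(t)=\frac12(t-1)^2$ for $t\ge0$, so that $\psi^*(t)=\frac12((1+t)_+^2-1)$ and $M=1$.

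**Assumption 2.2.** For some $k\in[2,\infty)$:

- each $\ell(\cdot,\xi)$ is $L$-smooth;
- $\mathbb E(\ell(x,\xi)-f(x))^2\le\sigma^2$ for all $x$;
- $\mathbb E\|\nabla\ell(x,\xi)-\nabla f(x)\|^k\le G^k$ for all $x$;
- $\Psi(0)-\inf\Psi\le\Delta$.

An algorithm draws independent samples from $P$. A query at a chosen point $x$ and a drawn sample $\xi$ returns $\ell(x,\xi)$ and $\nabla\ell(x,\xi)$. Algorithms may be randomized and adaptive. Their sample and query budgets are finite and independent of $d$. An algorithm *solves* a class if, on every instance, it outputs $x$ with $\|\nabla\Psi(x)\|\le\epsilon$ with probability at least $2/3$.

The letters $C,c$ denote absolute constants. The symbols $O,\Omega,\Theta$ and the phrase "small $\epsilon$" allow dependence on $L,\sigma,G,\Delta,\lambda,\psi,k$, but not on $d$ or on the instance.

### 2.2 The dual formulation

We use the standard identity [7, 9]

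$$
\Psi(x)=\min_{\eta\in\mathbb R}\mathcal L(x,\eta),\qquad \mathcal L(x,\eta)=\lambda\,\mathbb E\,\psi^*\Big(\frac{\ell(x,\xi)-\eta}{\lambda}\Big)+\eta .
$$

Let $q=(\psi^*)'((\ell(x,\xi)-\eta)/\lambda)$. This weight is a non-negative, non-decreasing, $\mu$-Lipschitz function of $\ell-\eta$, equal to $1$ at zero. Let $q^*$ be the weight at a minimizer $\eta^*$.

**Lemma 2.3.** Suppose Assumption 2.1 holds, each loss is $L$-smooth, and $\ell(0,\cdot),\nabla\ell(0,\cdot)\in L^2$. Then $\nabla\mathcal L=(\mathbb E[q\nabla\ell],\,1-\mathbb Eq)$, and $\Psi$ is differentiable with $\nabla\Psi=\mathbb E[q^*\nabla\ell]$.

## 3 Analysis of DRO with non-Lipschitz losses

### 3.1 Challenges without Lipschitz continuity

When $k=2$, the stochastic gradient $q\nabla\ell$ is a product of two variables that are only square integrable. An event of probability $p$ can carry a loss of size $\sigma/\sqrt p$ and a gradient of size $G/\sqrt p$. For $\chi^2$ it then contributes about $\sigma G/\lambda$ to $\nabla\Psi$, however small $p$ is. Two nearby problem classes are unsolvable because of such events.

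**Proposition 3.1.** Let $k=2$ and let $\epsilon$ be small. No finite number of samples solves either of the following classes, even for $d=1$.

(a) The $\chi^2$-divergence under Assumption 2.2, with smoothness of each loss weakened to $\|\nabla\ell(x,\cdot)-\nabla\ell(y,\cdot)\|_{L^2}\le L\|x-y\|$.

(b) The KL-divergence under Assumption 2.2.

Smoothness of each loss rules out the obstruction in (a). A large slope must persist over a long interval, so it creates a very large value at another point, where the variance bound also applies.

**Lemma 3.2.** Under the first two items of Assumption 2.2, fix $x$ and a unit vector $v$, and let $Y=\langle\nabla\ell(x,\xi)-\nabla f(x),v\rangle$. For every $t>0$ and every event $A$,

$$
P(|Y|\ge t)\le\frac{16L^2\sigma^2}{t^4},\qquad \mathbb E[Y^2\mathbf 1_A]\le8L\sigma\sqrt{P(A)} .
$$

Thus each direction of the gradient noise has almost four moments, even if its norm has only two.

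### 3.2 Main results

We run a normalized recursive method with a biased estimator $h$.

> **Algorithm 1.** Input: $h$, $w_0$, step size $\gamma$, epoch length $J$, horizon $T$.
>
> For $t=0,\dots,T-1$:
> 1. If $J$ divides $t$, let $m_t$ be the average of $h(w_t,\xi)$ over $2J^2$ fresh samples.
> 2. Otherwise, let $m_t$ be $m_{t-1}$ plus the average of $h(w_t,\xi)-h(w_{t-1},\xi)$ over $2J$ fresh samples.
> 3. Set $w_{t+1}=w_t-\gamma m_t/\|m_t\|$, taking no step if $m_t=0$.
>
> Output a uniformly random one of $w_0,\dots,w_{T-1}$.

The following variant of the analysis in [6] needs its hypotheses only on a sublevel set.

**Theorem 3.3.** Let $F$ be differentiable with $F(w_0)-\inf F\le\Delta_F$, and let $\mathcal S=\{F\le\inf F+100\Delta_F\}$. Suppose that for all $w\in\mathcal S$ and $\|w'-w\|\le1$,

$$
\|\mathbb Eh(w,\xi)-\nabla F(w)\|\le\epsilon,\qquad \|h(w,\cdot)\|_{L^2}\le\Lambda,
$$

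$$
\max\big\{\|\nabla F(w')-\nabla F(w)\|,\ \|h(w',\cdot)-h(w,\cdot)\|_{L^2}\big\}\le K\|w'-w\|. \tag{2}
$$

Let $\epsilon\le\min\{K,\Lambda,\sqrt{K\Delta_F}\}$, and take $\gamma=\epsilon/K$, $J=\lceil\Lambda/\epsilon\rceil$ and $T=\lceil\Delta_F/(\gamma\epsilon)\rceil$. Then Algorithm 1 uses at most $C(\Lambda^2\epsilon^{-2}+\Lambda K\Delta_F\epsilon^{-3})$ samples, and its output satisfies $\|\nabla F\|\le910\epsilon$ with probability at least $0.8$.

For DRO we choose $B>0$ and $\Gamma\ge1$, and set

$$
w=(x,\eta/\Gamma),\qquad F(w)=\mathcal L(x,\eta),\qquad h(w,\xi)=\big(q\,\Pi_B(\nabla\ell(x,\xi)),\ \Gamma(1-q)\big), \tag{3}
$$

where $\Pi_B$ is the projection onto the ball of radius $B$. Each sample is queried at most twice.

**Theorem 3.4 (Bounded variance).** Let Assumptions 2.1 and 2.2 hold with $k=2$, and let $\epsilon$ be small.

(a) Algorithm 1 solves the class with at most

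$$
C\,\mu^5\sigma^6L^2G^2\,(\Delta+\mu\sigma^2)\,\epsilon^{-6}
$$

samples.

(b) For $\chi^2$, every algorithm that solves the class needs at least

$$
c\,\lambda^{-6}\sigma^8L^2G^2\,\epsilon^{-6}
$$

samples. This holds whatever the query budget, and even for convex losses.

For $\chi^2$ and $\Delta\le\sigma^2/\lambda$, the two bounds agree up to an absolute constant.

**Theorem 3.5 (All moments).** Consider $\chi^2$ under Assumption 2.2. Fix $R\ge2$ and allow at most $R$ queries per sample. The optimal number of samples is $\Theta(\epsilon^{-\kappa(k)})$, where

$$
\kappa(k)=\begin{cases}2+8/k,&2\le k\le4,\\ 3+2/(k-2),&4\le k<\infty.\end{cases}
$$

For $k\le4$, the lower bound holds without the restriction to $R$ queries.

The upper bounds are proved in Appendices A and B, and the lower bounds in Appendix C.

### 3.3 Proof sketch of Theorem 3.4

*Upper bound.* Clipping acts with probability $O(B^{-2})$. By Cauchy–Schwarz and Lemma 3.2, its bias is $O(B^{-1/2})$, so we take $B\asymp\epsilon^{-2}$. The weight $q$ reacts to a step only through the derivative of the loss in the direction of that step. A second use of Lemma 3.2 therefore gives $K=O(\sqrt B)$. With $\Lambda=O(B)$, both terms in Theorem 3.3 are $O(\epsilon^{-6})$.

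*Lower bound.* An event of probability $\epsilon^4$ may carry a loss of size $\epsilon^{-2}$ and a mean gradient of size $\epsilon^{-1}$. This shifts $\nabla\Psi$ by about $\epsilon$. The same event may carry gradient noise of norm $\epsilon^{-2}$, provided the noise is spread over many directions. After rescaling, the rare gradients are $u_i=e_0+be_i$, with hidden orthonormal vectors $e_i$ and $b\asymp\epsilon^{-1}$. Finding $e_0$ by averaging takes $b^2$ rare samples, hence $\epsilon^{-6}$ samples in total.

The obstacle is that the variance bound must hold everywhere. The linear loss $\langle u_i,y\rangle$ must therefore be cut off in direction $e_0$ at distance $O(1)$, while smoothness forces its noise part to persist to distance $\Omega(b)$. With a plain cutoff, subtracting two gradients of one sample reveals $e_0$.

We instead subtract a smooth sparse decoder. At a point spanned by a small set of the $u_i$, it reconstructs $\langle e_0,y\rangle$ up to $O(1)$ using only those $u_i$. This keeps the variance bounded and reveals nothing new.

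### 3.4 Dealing with non-negative losses and smoothed CVaR

A non-negative $L$-smooth function satisfies $\|\nabla\ell\|^2\le2L\ell$ (see [13] for its use in learning). The $\chi^2$ objective controls $\mathbb E\ell^2$, so on its sublevel sets it supplies four gradient moments.

**Theorem 3.6.** Consider $\chi^2$, and assume only that each loss is non-negative and $L$-smooth and that $\Psi(0)\le\Delta$. Algorithm 1 solves this class with $O(\epsilon^{-4})$ samples, and every algorithm needs $\Omega(\epsilon^{-4})$.

This covers, for example, least squares with bounded features and labels with a finite fourth moment.

Next consider the smoothed CVaR of [7], with $\psi^*(t)=\alpha^{-1}\log(1-\alpha+\alpha e^t)$. It is polynomially easier than $\chi^2$.

**Corollary 3.7.** For smoothed CVaR under Assumption 2.2 with $k=2$, Algorithm 1 solves the class with $O(\epsilon^{-10/3})$ samples.

## 4 Discussion

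**Conclusion.** The agreement between the known rates for DRO and for ordinary training depends on light-tailed gradients. Under bounded variance, DRO remains solvable, but its optimal exponent is $6$. For $\chi^2$ the exponent falls to $4$ with four gradient moments or non-negative losses. It approaches $3$ only as the number of moments tends to infinity.

**Limitations.** The matching lower bounds are for $\chi^2$, and we do not claim that Corollary 3.7 is tight. For $k>4$, the lower bound limits the number of queries per sample. The optimal dependence on $\Delta$ when $\Delta\gg\sigma^2/\lambda$ remains open. We report no experiments.

## A Proofs of the basic results

### A.1 Proof of Lemma 2.3

Choose $\iota>0$ with $\psi(1\pm\iota)<\infty$. Since $\psi^*(0)=0$ and $(\psi^*)'(0)=1$,

$$
t\le\psi^*(t)\le t+\tfrac M2t^2,\qquad \psi^*(t)-t\ge\iota|t|-\max_\pm\psi(1\pm\iota). \tag{4}
$$

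So $\mathcal L$ is finite and coercive in $\eta$. On bounded sets of $(x,\eta)$, both $q$ and $\|\nabla\ell\|$ are at most a constant times $1+|\ell(0,\xi)|+\|\nabla\ell(0,\xi)\|$, which lies in $L^2$. Dominated convergence gives the formula for $\nabla\mathcal L$, and hence $\mathbb Eq^*=1$.

By convexity of $\psi^*$, for every $x'$,

$$
\Psi(x)+\mathbb E\big[q^*(\ell(x',\xi)-\ell(x,\xi))\big]\le\Psi(x')\le\mathcal L(x',\eta^*).
$$

At $x'=x$, both outer expressions have value $\Psi(x)$ and gradient $\mathbb E[q^*\nabla\ell]$. ∎

### A.2 Proof of Lemma 3.2

The function $n=\ell-f$ is $2L$-smooth. Put $r=t/(2L)$ and $Z=n(x+rv,\xi)-n(x-rv,\xi)$. Then $|Z-2rY|\le2Lr^2$ and $\mathbb EZ^2\le4\sigma^2$. If $|Y|\ge t$, then $|Z|\ge t^2/(2L)$, so Markov's inequality gives the first claim. For the second,

$$
\mathbb E[Y^2\mathbf 1_A]\le\int_0^\infty\min\{P(A),16L^2\sigma^2s^{-2}\}\,ds=8L\sigma\sqrt{P(A)}.\qquad∎
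$$

### A.3 Proof of Theorem 3.3

Let $\tau$ be the first $t$ with $w_t\notin\mathcal S$. The event $\{t<\tau\}$ is determined before the samples of step $t$ are drawn. Put

$$
V_t=\mathbb E\big[\|m_t-\mathbb E_\xi h(w_t,\xi)\|^2\,\mathbf 1_{t<\tau}\big].
$$

At a reset, $V_t\le\Lambda^2/(2J^2)\le\epsilon^2/2$. At any other step the new error is conditionally centered, so $V_t\le V_{t-1}+\epsilon^2/(2J)$. Hence $V_t\le\epsilon^2$. Adding the bias gives $\mathbb E[\|m_t-\nabla F(w_t)\|\mathbf 1_{t<\tau}]\le2\epsilon$.

For $t<\tau$, condition (2) and the inequality $\langle a,m/\|m\|\rangle\ge\|a\|-2\|m-a\|$ give

$$
F(w_{t+1})\le F(w_t)-\gamma\|\nabla F(w_t)\|+U_t,\qquad U_t=2\gamma\|m_t-\nabla F(w_t)\|+\tfrac12\gamma\epsilon .
$$

The sum of $U_t$ over $t<\min(T,\tau)$ has mean at most $4.5T\gamma\epsilon\le9\Delta_F$. With probability at least $0.9$ it is at most $90\Delta_F$. On this event, for every $s\le\min(T,\tau)$,

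$$
F(w_s)+\gamma\sum_{t<s}\|\nabla F(w_t)\|\le\inf F+91\Delta_F .
$$

This forces $\tau>T$, and then $T^{-1}\sum_{t<T}\|\nabla F(w_t)\|\le91\epsilon$. So at least nine tenths of the iterates have gradient norm at most $910\epsilon$. The number of samples is at most $2J^2+4JT$. ∎

## B Proofs of the upper bounds

Throughout, $F$ and $h$ are given by (3). As a set of pairs $(x,\eta)$, the sublevel set $\mathcal S$ does not depend on $\Gamma$.

### B.1 Properties on the sublevel set

**Lemma B.1.** Under Assumptions 2.1 and 2.2, take $\eta_0=\ell(0,\xi)$ for one fresh sample, and let $\Delta_F=\Delta+6\mu\sigma^2$. With probability at least $0.9$, we have $\mathcal L(0,\eta_0)-\inf\mathcal L\le\Delta_F$. On $\mathcal S$, we have $\|\nabla f(x)\|=O(1)$ and

$$
\|\ell-\eta\|_{L^2}+\|\nabla\ell\|_{L^2}=O(1). \tag{5}
$$

*Proof.* By (4), $f\le\mathcal L\le f+\frac\mu2(\sigma^2+(f-\eta)^2)$. Hence $f\le\Psi\le f+\mu\sigma^2/2$. Chebyshev's inequality gives $(f(0)-\eta_0)^2\le10\sigma^2$ with probability at least $0.9$, which proves the first claim.

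On $\mathcal S$, both $f-\inf f$ and $\mathcal L-f$ are $O(1)$. The first bound gives $\|\nabla f\|^2\le2L(f-\inf f)=O(1)$. The second gives $|f-\eta|=O(1)$, by (4). Now (5) follows from Assumption 2.2. ∎

Define, with suprema over $\mathcal S$ and over unit vectors $v$,

$$
\omega(t)^2=\sup\mathbb E\big[\langle\nabla\ell,v\rangle^2\mathbf 1_{\|\nabla\ell\|>t}\big],\qquad W(B)^2=\sup\mathbb E\big[\langle\nabla\ell,v\rangle^2\min(\|\nabla\ell\|,B)^2\big].
$$

By Fubini's theorem, $W(B)^2\le\int_0^B2t\,\omega(t)^2dt$.

**Lemma B.2.** If (5) holds on $\mathcal S$, then at every point of $\mathcal S$:

1. $\|\mathbb Eh-\nabla F\|\le\|q\mathbf 1_{\|\nabla\ell\|>B}\|_{L^2}\,\omega(B)$;
2. $\|h\|_{L^2}\le B\|q-\mathbb Eq\|_{L^2}+O(\Gamma)$;
3. condition (2) holds with $K=\mu W(B)+O(\Gamma^2)$.

*Proof.* By (5), $\|q\|_{L^2}=O(1)$. The vector $\nabla\ell-\Pi_B\nabla\ell$ is $\nabla\ell$ times a number in $[0,1]$, and it vanishes unless $\|\nabla\ell\|>B$. Testing against a unit vector and applying Cauchy–Schwarz proves item 1. Writing $q=(q-\mathbb Eq)+\mathbb Eq$ proves item 2.

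For item 3, let $s=\|w'-w\|\le1$, and let $v$ be a unit vector parallel to $x'-x$. Primes denote values at $w'$. By smoothness,

$$
|q'-q|\le\mu s\,\big(|\langle\nabla\ell,v\rangle|+L+\Gamma\big).
$$

So $\|q'-q\|_{L^2}=O(\Gamma s)$ and $\|q'\|_{L^2}=O(\Gamma)$. The $x$-component of $h'-h$ is

$$
(q'-q)\,\Pi_B\nabla\ell+q'\,(\Pi_B\nabla\ell'-\Pi_B\nabla\ell).
$$

Its $L^2$ norm is at most $\mu sW(B)+O(\Gamma s)$. The last component has $L^2$ norm $O(\Gamma^2s)$. Finally,

$$
\|\nabla F(w')-\nabla F(w)\|\le\|q'-q\|_{L^2}\big(\|\nabla\ell\|_{L^2}+\Gamma\big)+Ls\,\mathbb Eq'=O(\Gamma^2s).\qquad∎
$$

The next lemma replaces the stationarity transfer in [7, Theorem 2.7], which uses the Lipschitz constant. We keep its monotonicity argument.

**Lemma B.3.** Suppose (5) holds on $\mathcal S$. Let $(x,\eta)\in\mathcal S$ and $\delta=|1-\mathbb Eq|\le1/2$. Then $\|\nabla\Psi(x)-\nabla_x\mathcal L(x,\eta)\|$ is $O(\delta)$ for $\chi^2$ and for smoothed CVaR. Under Assumptions 2.1 and 2.2, it is $O(\delta^{3/4})$ for every $\psi$.

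*Proof.* We must bound $\|\mathbb E[(q-q^*)\nabla\ell]\|$. By convexity in $\eta$, the segment from $(x,\eta)$ to $(x,\eta^*)$ lies in $\mathcal S$. Along it, $\mathbb Eq\ge1/2$.

For $\chi^2$, the slope of $-\mathbb Eq$ in $\eta$ is, almost everywhere on this segment,

$$
\frac{P(q>0)}{\lambda}\ge\frac{(\mathbb Eq)^2}{\lambda\,\mathbb Eq^2}=\Omega(1).
$$

For smoothed CVaR the slope is also $\Omega(1)$, because $(\psi^*)''$ is positive and continuous and $|\ell-\eta|=O(1)$ with probability at least $1/2$. In both cases $|\eta-\eta^*|=O(\delta)$. Thus $|q-q^*|=O(\delta)$ pointwise, and (5) gives the claim.

For general $\psi$, (5) gives $|\eta-\eta^*|=O(1)$, so $|q-q^*|=O(1)$ pointwise. The sign of $q-q^*$ is constant, so $\mathbb E|q-q^*|=\delta$. For a unit vector $v$, Lemmas 3.2 and B.1 show that $Y=|\langle\nabla\ell,v\rangle|$ satisfies $P(Y>t)=O(t^{-4})$. Therefore

$$
\mathbb E\big[|q-q^*|\,Y\big]\le t\delta+O\big(\mathbb E(Y-t)_+\big)=t\delta+O(t^{-3}).
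$$

Optimizing over $t$ finishes the proof. ∎

### B.2 Choice of parameters

Under Assumption 2.2, Lemmas 3.2 and B.1 give a threshold $t_0=O(1)$ such that, on $\mathcal S$ and for $t\ge t_0$,

$$
P(\|\nabla\ell\|>t)\le(2G/t)^k,\qquad \omega(t)^2\le17L\sigma(2G/t)^{k/2}. \tag{6}
$$

For the second bound, use $\mathbb E[\langle\nabla\ell,v\rangle^2\mathbf 1_A]\le16L\sigma\sqrt{P(A)}+2\|\nabla f\|^2P(A)$.

In each case below we apply Theorem 3.3 and Lemma B.3, and then rescale $\epsilon$ by a constant. The success probability is at least $0.9\cdot0.8>2/3$.

**Proof of Theorem 3.4(a).** Take

$$
B=136\,\mu^2\sigma^3LG\,\epsilon^{-2},\qquad \Gamma=\epsilon^{-2/5}.
$$

Since $q$ is a $\mu$-Lipschitz function of $\ell$, we have $\|q-\mathbb Eq\|_{L^2}\le\mu\sigma$. So $\|q\mathbf 1_{\|\nabla\ell\|>B}\|_{L^2}\le2\mu\sigma$ for small $\epsilon$. By (6), $\omega(B)\le\epsilon/(2\mu\sigma)$, and the bias is at most $\epsilon$. Also,

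$$
\mu^2W(B)^2\le68\mu^2L\sigma GB+O(1)=\frac{B^2\epsilon^2}{2\sigma^2}+O(1).
$$

Since $\Gamma^2=o(B\epsilon)$, we may take $K=B\epsilon/\sigma$ and $\Lambda=2\mu\sigma B$. The sample count is at most $C\mu\Delta_FB^2\epsilon^{-2}$, which is the stated bound.

On success, the output lies in $\mathcal S$ by the proof of Theorem 3.3, and it has $\delta\le910\epsilon^{7/5}$. Hence $\|\nabla\Psi\|\le910\epsilon+O(\epsilon^{21/20})\le911\epsilon$. ∎

In the remaining cases we take $\Gamma=1$.

**Upper bound in Theorem 3.5.** For $2\le k<4$, take $B=\Theta(\epsilon^{-4/k})$ large enough that the bias is at most $\epsilon$. By (6), $\Lambda=O(B)$ and $K=O(B^{1-k/4})=O(B\epsilon)$. The count is $O(B^2\epsilon^{-2})=O(\epsilon^{-2-8/k})$.

For $k\ge4$, we have $\mathbb E\|\nabla\ell\|^k=O(1)$ on $\mathcal S$. So $\omega(t)^2=O(t^{2-k})$ and $W(B)=O(1)$. Take $B=\Theta(\epsilon^{-2/(k-2)})$. Then $\Lambda=O(B)$ and $K=O(1)$. The count is $O(B^2\epsilon^{-2}+B\epsilon^{-3})=O(\epsilon^{-3-2/(k-2)})$. ∎

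**Upper bound in Theorem 3.6.** Here

$$
\mathcal L(x,\eta)=\tfrac1{2\lambda}\mathbb E(\lambda+\ell-\eta)_+^2-\tfrac\lambda2+\eta\ \ge0 .
$$

Suppose $\mathcal L(x,\eta)\le A$ with $A=O(1)$. Then $\eta\le A+\lambda/2$. If $\eta<0$, non-negativity of $\ell$ gives $\eta^2/(2\lambda)\le A$. So $|\eta|=O(1)$, and consequently $\mathbb E\ell^2=O(1)$. It follows that $\mathbb E\|\nabla\ell\|^4\le4L^2\,\mathbb E\ell^2=O(1)$.

Applying this at $x=0$ verifies the hypotheses of Lemma 2.3 and shows that $\mathcal L(0,0)=O(1)$. Start from $\eta_0=0$ with $\Delta_F=O(1)$. Then (5) and the fourth-moment bound hold on $\mathcal S$. These are the only facts used in the case $k=4$ above. ∎

**Proof of Corollary 3.7.** Now $q\le1/\alpha$, so $\Lambda=O(1)$ directly from (5). By (6), the bias is $O(B^{-1}\cdot B^{-1/2})$ and $K=O(\sqrt B)$. Taking $B=\Theta(\epsilon^{-2/3})$ gives $O(\epsilon^{-10/3})$ samples. ∎

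## C Proofs of the lower bounds

Every instance has the form $\ell(x,\xi)=f_0(x)+X(x,\xi)$, where $X=0$ outside a *rare event* of probability $p$. Thus $\nabla\Psi=\nabla f_0+\mathbb E[q^*\nabla X]$. For $\chi^2$, if $\mathbb E|X|<\lambda$, then

$$
X/\lambda\le q^*\le2+|X|/\lambda. \tag{7}
$$

Indeed, $q^*=(s+X/\lambda)_+$ for a constant $s$. The identity $\mathbb Eq^*=1$ gives $|1-s_+|\le\mathbb E|X|/\lambda<1$, so $0<s<2$. In all our instances $\mathbb EX^2=O(1)$ and $p\to0$, so $\mathbb E|X|\le\sqrt{p\,\mathbb EX^2}<\lambda$.

### C.1 Two-point instances

This section proves Proposition 3.1, the lower bound in Theorem 3.6, and the lower bound in Theorem 3.5 for $k=4$.

Let $d=1$ and $f_0(x)=Lx^2/4$. On the rare event, let $X_\pm=H(2\pm\sin(x/r))$. For a small constant $a>0$, set

$$
r=\frac a{4\lambda\epsilon},\qquad H=\frac{Lr^2}2,\qquad p=\frac a{H^2}=\Theta(\epsilon^4).
$$

The losses are non-negative and $L$-smooth. Moreover,

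$$
\mathbb EX^2\le9a,\qquad \mathbb E|X'|^4\le aL^2/4,\qquad 0\le\inf\Psi\le\Psi(0)\le2pH+2a/\lambda .
$$

So both instances lie in the required classes when $a$ is small enough. By (7),

$$
\Psi_\pm'(x)=Lx/2\pm s_\pm(x)\cos(x/r),\qquad s_\pm(x)\in[4\epsilon,16\epsilon]. \tag{8}
$$

For $|x|\le r$, the two derivatives differ by more than $2\epsilon$. For $|x|>r$, both have absolute value at least $Lr/2-16\epsilon>\epsilon$. So no point is $\epsilon$-stationary for both instances.

With at most $1/(10p)$ samples, the two runs coincide with probability at least $0.9$. Their success probabilities then sum to at most $1.1<4/3$. This proves the $\Omega(\epsilon^{-4})$ bounds.

For Proposition 3.1(a), keep $a$ and $r$ fixed and let $H\to\infty$ with $p=a/H^2$. Then $\|X'\|_{L^2}\le\sqrt a/r\le G$, and the mean-square smoothness constant is at most $L/2+\sqrt a/r^2\le L$. Equation (8) still holds, while $1/p$ is unbounded.

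For Proposition 3.1(b), use $X_\pm=\lambda(\log(1/p)\pm\sin(x/r))$ on the rare event, with $r=\lambda/(16\epsilon)$. The worst-case distribution is proportional to $e^{\ell/\lambda}dP$, and it gives the rare event a mass in $[1/4,1]$. So (8) holds again, and it bounds the initial gap by $(16\epsilon)^2/L$. Since $\mathbb EX^2\to0$ as $p\to0$, Assumption 2.2 holds for all small $p$. ∎

### C.2 The case $2\le k<4$

This section proves Theorem 3.4(b) and the corresponding range of Theorem 3.5.

**Auxiliary functions.** Fix a smooth function $\theta$ with $\theta=0$ on $(-\infty,0]$, $\theta=1$ on $[1,\infty)$, and $\theta'>0$ on $(0,1)$. For $b\ge1$, define

$$
\varphi(s)=\int_0^s\big(1-\theta(|t|-1)\big)dt,\qquad \zeta(s)=s-3\varphi(s/3),\qquad \pi_b(y)=b\,\varphi\Big(\frac{\|y\|}b\Big)\frac y{\|y\|}.
$$

They have the following properties:

- $\varphi$ is the identity on $[-1,1]$, and $|\varphi|\le2$.
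- $\zeta$ vanishes on $[-3,3]$, and $|\zeta(s)-s|\le6$.
- $\varphi'$ and $\zeta'$ take values in $[0,1]$, and $\varphi''$ and $\zeta''$ are bounded.
- $\pi_b$ is the identity on the ball of radius $b$, and $\|\pi_b\|\le2b$. It is $1$-Lipschitz, with second derivative at most $C/b$.

**The decoder.** Let $D=\lceil b^4\rceil$, and let $e_0,\dots,e_D\in\mathbb R^d$ be orthonormal. Put $z_i=\langle e_i,y\rangle$, and $u_i=e_0+be_i$ for $i\in[D]$. Define $\rho(y)$ by

$$
z_0=\rho+\frac1{b^2}\sum_{i=1}^D\zeta\big(bz_i+\varphi(\rho)\big). \tag{9}
$$

The right side has derivative at least $1$ in $\rho$, so the solution exists, is unique and is smooth. Set

$$
\beta(y)=\frac1{b^2}\sum_{i=1}^D\varphi(bz_i)^2,\qquad g(y)=\varphi(\rho)\,\big(1-\theta(\beta-1)\big),\qquad \Phi_i(y)=bz_i+g(y).
$$

**Lemma C.1.** We have $|g|\le2$ and $\|\nabla g\|+\|\nabla^2g\|\le C$. Consequently, for an absolute constant $C_*$, each $\Phi_i\circ\pi_b$ is $C_*b$-Lipschitz and $C_*$-smooth. Moreover, $D^{-1}\sum_i\Phi_i(\pi_b(y))^2\le16$ for every $y$.

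*Proof.* The function $g$ vanishes on the open set $\{\beta>2\}$, so consider a point with $\beta\le2$. The set $I=\{i\in[D]:|bz_i|\ge1\}$ has at most $2b^2$ elements. All other terms of the sum in (9) vanish near the point.

Differentiate along a line with unit speed. Write $a_i=bz_i+\varphi(\rho)$ and $A=1+b^{-2}\varphi'(\rho)\sum_{i\in I}\zeta'(a_i)\ge1$. Then

$$
A\dot\rho=\dot z_0-\frac1b\sum_{i\in I}\zeta'(a_i)\dot z_i,\qquad 
A\ddot\rho=-\frac1{b^2}\sum_{i\in I}\Big(\zeta''(a_i)\dot a_i^2+\zeta'(a_i)\varphi''(\rho)\dot\rho^2\Big).
$$

The first identity gives $|\dot\rho|\le1+\sqrt2$. Since $b^{-2}\sum_{i\in I}\dot a_i^2\le2+4\dot\rho^2$, the second gives $|\ddot\rho|\le C$. Also $|\dot\beta|\le2\sqrt\beta$ and $|\ddot\beta|\le C$. This proves the bounds on $g$.

The chain rule gives the Lipschitz and smoothness bounds for $\Phi_i\circ\pi_b$. Finally, for $\|y\|\le2b$, the root mean square of $\Phi_i(y)$ over $i$ is at most $2b^2/\sqrt D+2\le4$. ∎

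Let $S\subset[D]$ with $|S|\le b^2/20$, and let $0<\delta\le1/(10b)$. Write $y^\perp$ for the component of $y$ orthogonal to $\{u_i:i\in S\}$. Call $y$ *typical* if the projection of $y^\perp$ onto $\operatorname{span}(e_0,\dots,e_D)$ has norm at most $\delta$.

Let $t_S(y)$ be the unique solution of

$$
t=\frac1{b^2}\sum_{i\in S}\zeta\big(\langle u_i,y\rangle-t\big).
$$

This function is determined by $(u_i)_{i\in S}$. Put $\nu=e_0-b^{-1}\sum_{i\in S}e_i$. Then $\|\nu\|\le2$ and $\langle\nu,u_i\rangle=\mathbf 1_{i\notin S}$.

**Lemma C.2.** In a neighborhood of a typical point $y$, for all $i\in[D]$,

$$
\Phi_i(\cdot)=\langle u_i,\cdot\rangle-t_S(\cdot). \tag{10}
$$

At $y$ itself, $|\langle\nu,y\rangle|\le2\delta$ and $\langle\nabla\Phi_i(y),\nu\rangle=\mathbf 1_{i\notin S}$. For $i\notin S$, we also have $|\Phi_i(y)|\le2$.

*Proof.* For $i\in[D]\setminus S$, we have $z_i=\langle e_i,y^\perp\rangle$. The squares of these coordinates sum to at most $\delta^2$. Hence $|bz_i|\le0.1$, the corresponding terms of (9) vanish, and $\beta\le4|S|/b^2+\delta^2<1$.

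Also $|\langle\nu,y\rangle|=|\langle\nu,y^\perp\rangle|\le2\delta$. Equation (9) now reads

$$
\rho=\langle\nu,y\rangle-\frac1{b^2}\sum_{i\in S}\Big(\zeta\big(bz_i+\varphi(\rho)\big)-bz_i\Big).
$$

Each summand has absolute value at most $8$, so $|\rho|\le0.2+0.4<1$.

The strict inequalities $\beta<1$, $|\rho|<1$ and $|bz_i|<1$ for $i\notin S$ persist near $y$. There, $g=\varphi(\rho)=\rho$. Since $bz_i+\rho=\langle u_i,y\rangle-(z_0-\rho)$, equation (9) says that $z_0-\rho=t_S$. This proves (10).

The function $t_S$ is constant in direction $\nu$, which gives the derivative formula. For $i\notin S$, we have $|\Phi_i|\le|bz_i|+|\rho|\le2$. ∎

**The instance.** Choose $r,H,p,b$, in this order, by

$$
r=\frac{\sigma^2}{392\,\lambda\epsilon},\qquad H=\frac{Lr^2}{2C_*},\qquad p=\frac{\sigma^2}{49H^2},\qquad b=\frac{G\,r\,p^{-1/k}}{2C_*H}.
$$

Then $pH^2/(\lambda r)=8\epsilon$, and $b=\Theta(\epsilon^{1-4/k})\to\infty$. Let $\xi=0$ with probability $1-p$, and let $\xi=i$ with probability $p/D$ for each $i\in[D]$. Set

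$$
f_0(x)=\tfrac L4\|x\|^2,\qquad X(x,0)=0,\qquad X(x,i)=H\big(3+\Phi_i(\pi_b(x/r))\big).
$$

By Lemma C.1, $X$ is $L/2$-smooth, so each loss is convex and $L$-smooth. Also $\mathbb EX^2\le49pH^2=\sigma^2$ and $\mathbb E\|\nabla X\|^k\le(G/2)^k$. These give both noise conditions.

By (7), the root mean square of $q_i^*$ over $i\in[D]$ is at most $2+7H/\lambda\le8H/\lambda$. Therefore, at every $x$,

$$
\|\mathbb E[q^*\nabla X]\|\le\frac{pH}r\cdot\frac{8H}\lambda\Big(\frac b{\sqrt D}+C\Big)\le C\epsilon .
$$

It follows that $\Psi(0)-\inf\Psi\le C\epsilon^2/L\le\Delta$, so Assumption 2.2 holds. It also follows that every $\epsilon$-stationary point has $\|x\|\le C\epsilon/L<r$.

**Typical points are not stationary.** Take $\delta=\min\{1/(10b),\epsilon/(Lr)\}$. Suppose $x$ is $\epsilon$-stationary and $\pi_b(x/r)$ is typical. Since $\|x\|<r$, the map $\pi_b$ is the identity near $x/r$. By Lemma C.2 and (7), $q_i^*\ge H/\lambda$ for every $i\in[D]\setminus S$. Thus

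$$
\langle\nabla\Psi(x),\nu\rangle=\frac L2\langle x,\nu\rangle+\frac{pH}{rD}\sum_{i\in[D]\setminus S}q_i^*\ \ge\ -\epsilon+\frac{pH^2}{2\lambda r}=3\epsilon .
$$

Since $\|\nu\|\le2$, this is a contradiction.

**Algorithms stay at typical points.** Consider an algorithm with at most $b^2/(200p)$ samples and at most $N_q$ queries. Count its output as one more query. Draw the frame $(e_0,\dots,e_D)$ uniformly at random.

Draw the whole sample sequence in advance, and let $S$ be the set of nonzero indices in it. By Markov's inequality, $|S|\le b^2/20$ with probability at least $0.9$. Condition on such a sequence and on the algorithm's internal randomness.

Simulate the algorithm, answering queries by formula (10). Every simulated point $y=\pi_b(x/r)$ is a function of $(u_i)_{i\in S}$. Given these vectors, the law of the frame is invariant under rotations that fix them. Hence the squared projection of $y^\perp$ onto the span of the frame has conditional mean at most $4b^2(D+1)/(d-|S|)$.

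Take $d\ge D+1+40(N_q+1)b^2(D+1)/\delta^2$. By Markov's inequality and a union bound, all simulated points are typical with probability at least $0.9$. On that event, Lemma C.2 and induction show that the simulation equals the true run, and its output is not $\epsilon$-stationary. So for some fixed frame the success probability is at most $0.2$.

The number of samples must therefore exceed

$$
\frac{b^2}{200p}=c\,\frac{G^2r^2}{\sigma^2}\,p^{-2/k}=\Theta(\epsilon^{-2-8/k}).
$$

For $k=2$, this equals $c\,\lambda^{-6}\sigma^8L^2G^2\epsilon^{-6}$. ∎

### C.3 The case $k>4$

Here we use a chain in which only a rare sample can reveal the next direction.

**The chain.** Let $y=(y_1,\dots,y_T)$ with $y_j\in\mathbb R^{d'}$, and let $e_j\in\mathbb R^{d'}$ be unit vectors. Put $z_j=\langle e_j,\pi_7(y_j)\rangle\in[-14,14]$ and $z_0=3$. Define

$$
\alpha_j=\theta(z_{j-1}-2)\,(3-z_j)_+^3,\qquad F_1(y)=\sqrt{1+\|\alpha\|^2},
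$$

$$
F_0(y)=-C_0\sum_{j=1}^T\theta\Big(\frac{z_j-1}3\Big)+C_1\sum_{j=1}^T\int_0^{\|y_j\|}\theta(s-6)\,ds .
$$

The absolute constants $C_0,C_1$ are chosen below.

Each $\alpha_j$ depends on at most two blocks and has bounded first and second derivatives. Along a line with unit speed, it follows that $\|\dot\alpha\|+\|\ddot\alpha\|\le C$. Hence $F_1$ is $C$-Lipschitz and $C$-smooth, with $1\le F_1\le C\sqrt T$. The function $F_0$ is $C$-smooth, with $F_0(0)=0$ and $F_0\ge-C_0T$.

**Lemma C.3.** If $z_T<1$ and $s\in[1,3]$, then $\|\nabla F_0+s\nabla F_1\|\ge1/17$.

*Proof.* Let $P_j$ be minus the partial derivative in $z_j$ of

$$
-C_0\sum_i\theta\big((z_i-1)/3\big)+sF_1 .
$$

The only negative contribution to $P_j$ comes from $\alpha_{j+1}$. It is bounded by an absolute constant and vanishes unless $z_j\in[2,3]$. So we can choose $C_0$, and then $C_1$, such that

$$
\frac{\alpha_j^2}{6F_1}\le P_j\le C_1-1\ \text{ always},\qquad P_j\ge1\ \text{ if }z_j\in[2,3].
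$$

If $z_j\le3$, block $j$ of the gradient has norm at least $\min(1,P_j/2)$. There are three cases.

- If $\|y_j\|\le6$, the block equals $-P_je_j$.
- If $6<\|y_j\|\le7$, it equals $ty_j/\|y_j\|-P_je_j$ with $t\ge0$, and $\langle e_j,y_j/\|y_j\|\rangle\le1/2$. So its norm is at least $P_j/2$.
- If $\|y_j\|>7$, its norm is at least $C_1-P_j\ge1$.

If some $z_j$ with $j\ge1$ lies in $[2,3]$, the lemma follows. Otherwise, every nonzero $\alpha_j$ is at least $1$ and has $z_j<2$. The first index with $z_j<2$ has $\alpha_j\ne0$. Hence

$$
\sum_{j:\alpha_j\ne0}P_j^2\ge\frac{\|\alpha\|^2}{36(1+\|\alpha\|^2)}\ge\frac1{72},
$$

and the squared gradient norm is at least $1/288$. ∎

**The instance.** Let $\epsilon_0=18\epsilon$. Choose small constants $a,a_1,a_2>0$, in this order, and set

$$
H=a_1\epsilon^{-k/(k-2)},\qquad p=\frac a{H^2},\qquad T=\Big\lfloor\frac{a_2}{H\epsilon^2}\Big\rfloor,\qquad r=\frac a{\lambda\epsilon_0T}.
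$$

Since $k>4$, we have $T\to\infty$. Let $f_0(x)=\epsilon_0rF_0(x/r)$. On the rare event, let $X=H(1+F_1(x/r)/T)$, which lies in $[H,2H]$ for small $\epsilon$. We check Assumption 2.2.

- We have $\mathbb EX^2\le4a$, and the initial gap is at most $(C_0+2)a/\lambda+2pH$. Both are small enough by the choice of $a$.
- We have $(\mathbb E\|\nabla X\|^k)^{1/k}\le Cp^{1/k}H/(Tr)=O(H^{1-2/k}\epsilon)$. This is at most $G/2$ by the choice of $a_1$.
- The smoothness constant is at most $CH/(Tr^2)+C\epsilon_0/r=O(HT\epsilon^2)$. This is at most $L$ by the choice of $a_2$.

By (7), $\nabla\Psi(x)=\epsilon_0(\nabla F_0+s\nabla F_1)(x/r)$ for some $s\in[1,3]$. By Lemma C.3, every $\epsilon$-stationary point has $z_T\ge1$.

**Counting samples.** Draw the $e_j$ independently and uniformly from the sphere. Suppose $e_1,\dots,e_j$ have been disclosed, and a query has $z_i<1$ for all $i>j$. For a non-rare sample, the answer depends only on $e_1,\dots,e_j$. For a rare sample, it depends only on $e_1,\dots,e_{j+1}$.

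Simulate the algorithm by disclosing one new vector at each query to a rare sample, and by replacing $z_i$ with $0$ for undisclosed $i$. Each undisclosed $e_i$ is independent of the current query, so $|z_i|\ge1$ has probability at most $196/d'$. For large $d'$, with probability at least $0.9$ this happens neither at a query nor at the output. The simulation then equals the true run.

With at most $T/(10Rp)$ samples, fewer than $T/R$ are rare with probability at least $0.9$. In that case $e_T$ is never disclosed, and the output has $z_T<1$. So for some fixed choice of the $e_j$, the success probability is at most $0.2$.

Finally, $T/p=\Theta(H\epsilon^{-2})=\Theta(\epsilon^{-3-2/(k-2)})$. This completes the proof of Theorem 3.5. ∎
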